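\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SOS}{\mathbb{SOS}}
\newcommand{\SDSOS}{\mathbb{SDSOS}}
\newcommand{\SONC}{\mathbb{SONC}}
\newcommand{\Mon}{\mathbb{M}}
\newcommand{\Hier}{\operatorname{Hier}}
\newcommand{\den}{\operatorname{den}}

\title[SONC and Sum of Squares Proofs with Denominators]{Dependencies between SONC and Sum of Squares Proofs with Denominators}
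\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kurpisz and de Wolff proved that the \emph{Sum of Squares (SOS)} hierarchy does not contain the \emph{Sum of Nonnegative Circuits (SONC)} hierarchy. Their examples become easy once SOS certificates may have denominators. We determine how much of the separation remains. For nonnegative circuit polynomials of degree at most $d$ in $n$ variables, with $n$ and $d$ large, the worst-case degree of a denominator in Hilbert's 17th problem is $\Theta(d\min\{n,d\})$. The lower bound extends to refutations in a deductive SOS system that has products, cancellation and case distinctions, but no auxiliary variables. Conversely, this system simulates every Schm\"udgen-like SONC refutation of degree $d$ in degree $O(d\min\{n,d\})$. Hence the worst-case degree cost of simulating SONC in it is exactly quadratic. For ordinary Positivstellensatz refutations we obtain degree $O(sd)$, where $s$ is the total number of terms in the circuits used. This is tight for $d\geq 4s$ and $n\geq 2s$.
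\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Constrained Polynomial Optimization Problem (CPOP)} one minimizes a real polynomial $f$ subject to $g\geq 0$ for all $g$ in a finite set $\G$ of polynomials. There are two standard ways to certify a lower bound $\lambda$. The first is to write $f-\lambda$ as a combination of products of constraints, with multipliers from a \emph{ground set} of nonnegative polynomials. The second is to add the constraint $\lambda-f\geq0$ and to write $-1$ in this form. Such an identity is called a \emph{refutation}. Solving it for $f-\lambda$ produces a certificate with a denominator.

The best known ground set consists of the \emph{sums of squares (SOS)} \cite{Las,Par}. Restricting to squares of binomials gives the \emph{SDSOS} system of Ahmadi and Majumdar \cite{AM}. The \emph{sums of nonnegative circuit polynomials (SONC)} of Iliman and de Wolff \cite{IdW} rest instead on the arithmetic-geometric mean inequality. A star, as in SOS$^*$, indicates that products of constraints are allowed. By the Positivstellensatz of Krivine and Stengle \cite{Kri,Ste}, every infeasible system has an SOS$^*$ refutation.

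Kurpisz and de Wolff \cite{KdW} compared these systems by degree. In their terminology, $P$ \emph{contains} $Q$ if every certificate of degree $d$ in $Q$ can be replaced by one of degree $O(d)$ in $P$. They showed that SOS contains SONC on the Boolean hypercube, whereas for general CPOPs not even SOS$^*$ does. The separation uses the generalized Motzkin polynomial $M_n$, together with constraints whose degree is too large for them to be of use. Lower bounds for the Motzkin and Choi--Lam polynomials on the standard cube appear in \cite{TB}, and a hierarchy combining SOS and SONC is studied in \cite{DW}.

These separations concern certificates without denominators. The polynomial $M_n$ has a denominator of degree less than $2\deg(M_n)$; see Example~\ref{ex:motzkin}. Thus they leave open whether the advantage of SONC is caused only by the format of the certificate.

The classical SOS proofs of the arithmetic-geometric mean inequality do not decide this. The identities of Hurwitz \cite{Hur} and of Frenkel and Horv\'ath \cite{FH} have degree proportional to the common denominator of the weights, which can be exponential in the degree of the circuit. Reznick's mediated sets \cite{Rez} show that a circuit polynomial becomes SOS after a substitution $x_i\mapsto x_i^k$ \cite{Wang,PR}, but this amounts to adjoining roots of the variables. For arbitrary nonnegative polynomials, denominators exist by Artin's theorem \cite{Art}. Lombardi, Perrucci and Roy \cite{LPR} bounded their degree by a tower of five exponentials. Blekherman, Gouveia and Pfeiffer \cite{BGP} found quartics that need denominators of degree $\Omega(n)$, and Grigoriev and Vorobjov \cite{GV} found systems that need SOS$^*$ refutations of exponential degree. Neither lower bound addresses instances with a low degree SONC certificate.

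\subsection*{Our Results}

We show that SONC keeps an advantage in the presence of denominators, and we determine its order. For a nonnegative polynomial $f$ let
\[
\den(f)\ :=\ \min\{\deg(q)\ \mid\ q\neq0,\ \text{$q$ and $qf$ are sums of squares}\}.
\]

\begin{theorem}\label{thm:den}
Let $m=\min\{n,d\}$.
\begin{enumerate}
\item Every nonnegative circuit polynomial $f$ of degree at most $d$ in $n$ variables satisfies $\den(f)\leq(2m+4)d$.
\item If $m\geq8$, then some such polynomial satisfies $\den(f)\geq(m/216-1)d$.
\end{enumerate}
\end{theorem}

The lower bound holds for a much stronger system, which we call \emph{deductive SOS}. In it one may add and multiply inequalities that were derived earlier, cancel positive factors, and branch on the sign of any polynomial. The length of a proof is unrestricted and only the largest degree of a line is counted. New variables may not be introduced. See Section~\ref{sec:comparing} for the definition, and for the \emph{size} of a SONC$^*$ refutation, which counts the terms of its circuits.

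\begin{theorem}\label{thm:lower}
Let $r\geq2$, $n\geq2r$ and $d\geq4r$. There is a single inequality in $n$ variables that has a SONC refutation of degree at most $d$ and size $r+1$, but whose deductive SOS refutations all have degree greater than $rd/36$. The same bound holds for SOS$^*$ refutations, and for these it persists when box constraints $B\pm x_i\geq0$ with sufficiently large $B$ are added.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that a system in $n$ variables has a SONC$^*$ refutation of degree $d$ and size $s$.
\begin{enumerate}
\item It has a deductive SOS refutation, without branching, of degree at most $(2\min\{n,d\}+5)d$.
\item It has an SOS$^*$ refutation of degree at most $(2s+1)d$. If all circuits have even inner exponents, it has an SDSOS$^*$ refutation of this degree.
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the resulting dependencies. In particular, deductive SOS does not contain SONC. Degree $d$ can turn into degree $\Omega(d^2)$, and the exponent $2$ cannot be improved. To our knowledge, neither a bound on $\den(f)$ that is polynomial in $d$, nor a lower bound that is superlinear in $d$, was known for circuit polynomials.

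\begin{table}[h]
\begin{tabular}{lll}
\hline
Given, of degree $d$ & Required & Worst-case degree\\
\hline
nonnegative circuit & SOS denominator & $\Theta(d\min\{n,d\})$\\
SONC$^*$ refutation & deductive SOS refutation & $\Theta(d\min\{n,d\})$\\
SONC$^*$ refutation of size $s$ & SOS$^*$ refutation & $\Theta(sd)$ if $d\geq4s$, $n\geq2s$\\
\hline
\end{tabular}
\medskip
\caption{The cost of replacing circuits by squares, for large $n$, $d$ and $s$.}\label{tab}
\end{table}

In Section~\ref{sec:lower} we prove the lower bounds. We construct a term order on the monomials of bounded degree in which the leading term of a circuit is its \emph{inner} term. Additive orders on finite sets that are not induced by weights go back to Kraft, Pratt and Seidenberg \cite{KPS}; see also \cite{Mac}. The principle that a long multiplicative relation is invisible in low degree is familiar from Grigoriev's lower bound for parity \cite{Gri}. In Section~\ref{sec:upper} we prove the upper bounds, using an identity for the weighted arithmetic-geometric mean inequality. The degrees it yields do not depend on the weights.

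All results concern degrees. The certificates we construct can have exponentially many terms, and we have not optimized the constants.

\section{Preliminaries}

We write $\R[\x]=\R[x_1,\dots,x_n]$, and $\R[\x]_{\leq D}$ for the polynomials of degree at most $D$. The unit vectors are $e_i$ and the all-ones vector is $\one$. For a vector $z$ we put $|z|=\sum_iz_i$ and $\|z\|_1=\sum_i|z_i|$. An exponent is \emph{even} if all its entries are even.

\subsection{Sum of Squares}

Let $\Mon\subseteq\SDSOS\subseteq\SOS$ be the cones of sums of squares of monomials, of binomials, and of arbitrary polynomials. Note that $\Mon\cdot\SDSOS\subseteq\SDSOS$. For a ground set $\mathbb{GEN}$ and a finite set $\G\subset\R[\x]$, let
\[
\Hier^D_\G(\mathbb{GEN}):=\Big\{\sum_j\sigma_jH_j\ \Big|\ \sigma_j\in\mathbb{GEN},\ \deg(\sigma_jH_j)\leq D\Big\},
\]
where each $H_j$ is a product of elements of $\G$. Repeated factors and the empty product are allowed.

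\subsection{Sum of Nonnegative Circuits}

A \emph{circuit polynomial} with $r$ vertices has the form
\[
f=\sum_{i=1}^rf_i\x^{\alpha_i}+f_\beta\x^\beta,\qquad f_i>0.
\]
Here the exponents $\alpha_i$ are even and affinely independent, and the \emph{inner exponent} is $\beta=\sum_i\lambda_i\alpha_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. The weights $\lambda_i$ are rational. The \emph{circuit number} is $\Theta_f=\prod_i(f_i/\lambda_i)^{\lambda_i}$.

\begin{theorem}[{\cite[Theorem 3.8]{IdW}}]\label{thm:circuit}
A circuit polynomial $f$ is nonnegative if and only if $f\in\Mon$ or $|f_\beta|\leq\Theta_f$.
\end{theorem}

The cone $\SONC$ is generated by $\Mon$ and the nonnegative circuit polynomials. Every variable of a circuit polynomial $f$ occurs in $\x^\beta$, since all weights are positive. Hence $f$ involves at most $\deg(f)$ variables, as was also used in \cite{KdW}, and
\begin{equation}\label{eq:junta}
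r\ \leq\ \min\{n,\deg(f)\}+1 .
\end{equation}

\subsection{Comparing proof systems}\label{sec:comparing}

A \emph{GEN$^*$ refutation} of $\G$ of degree $D$ is a representation of $-1$ as an element of $\Hier^D_\G(\mathbb{GEN})$. We omit the star if every $H_j$ has at most one factor. A SONC$^*$ refutation can be written as $-1=\sum_jf_jH_j$, where each $f_j$ lies in $\Mon$ or is a nonnegative circuit polynomial. Its \emph{size} is the total number of terms of those $f_j$ that are not in $\Mon$.

The next system is modelled on the dynamic semialgebraic systems of Grigoriev, Hirsch and Pasechnik \cite{GHP}. A line $p$ stands for the inequality $p\geq0$.

\begin{definition}
A \emph{derivation} of degree $D$ from $\G$ is a finite sequence in $\R[\x]_{\leq D}$ in which every line is
\begin{enumerate}
\item[(R1)] an element of $\G$ or a square, or
\item[(R2)] the sum or the product of two earlier lines, or
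\item[(R3)] a polynomial $h$ such that $p$ and $(1+p)h$ are earlier lines, for some $p$.
\end{enumerate}
The system $\G$ has a \emph{deductive SOS refutation} of degree $D$ if $-1$ has a derivation of degree $D$, or if, recursively, both $\G\cup\{p\}$ and $\G\cup\{-p\}$ have such a refutation for some $p\in\R[\x]_{\leq D}$. We call the second alternative \emph{branching}.
\end{definition}

Every element of $\Hier^D_\G(\SOS)$ can be derived in degree $D$ by (R1) and (R2). So an SOS$^*$ refutation gives a deductive SOS refutation of the same degree. Our lower bounds use the following objects.

\begin{definition}
An \emph{ordering of degree $D$} is a set $P\subseteq\R[\x]_{\leq D}$ such that
\[
P\cup-P=\R[\x]_{\leq D},\qquad P\cap-P=\{0\},\qquad P+P\subseteq P,
\]
and $pq\in P$ whenever $p,q\in P$ and $\deg(pq)\leq D$.
\end{definition}

\begin{lemma}\label{lem:sound}
Let $P$ be an ordering of degree $D$ that contains $\G\cap\R[\x]_{\leq D}$. Then $P$ contains every polynomial derivable from $\G$ in degree $D$, and $\G$ has no deductive SOS refutation of degree $D$.
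\end{lemma}

\begin{proof}
Since $p^2=(-p)^2$, all squares of degree at most $D$ lie in $P$. In particular $1\in P$ and $-1\notin P$. Rule (R2) preserves $P$ by definition. In (R3) we have $1+p\in P\setminus\{0\}$. If $h\notin P$, then $-(1+p)h$ is a nonzero element of $P$, which contradicts $(1+p)h\in P$. At each branching, one of $p$ and $-p$ lies in $P$. Following these branches, we reach a system from which $-1$ cannot be derived.
\end{proof}

\section{Deductive SOS does not contain SONC}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and the second part of Theorem~\ref{thm:den}.

\subsection{Stretched cyclic forms}

Let $n\geq2r$, and call the first $2r$ variables $x_1,\dots,x_r$, $y_1,\dots,y_r$. Indices are read modulo $r$.

\begin{definition}
For integers $r\geq2$, $a\geq1$ and a real number $0<c\leq r$, the \emph{stretched cyclic form} is
\[
C_{r,a}\ :=\ (x_1\cdots x_r)^2\left(\sum_{i=1}^r\frac{x_i^2}{x_{i+1}^2}\,y_i^{2ar}\ -\ c\,(y_1\cdots y_r)^{2a}\right).
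\]
\end{definition}

This is a form of degree $2r(a+1)$ with $r+1$ terms. All statements below hold for every choice of $c$, however small. To describe the exponents, define a linear map $\varphi:\R^r\to\R^r\times\R^r\times\R^{n-2r}$ by
\[
\varphi(z)\ :=\ \big((z_i-z_{i-1})_{i},\ \ a(rz-|z|\one),\ \ 0\big).
\]
Its kernel is $\R\one$. The inner exponent of $C_{r,a}$ is $\beta=(2\cdot\one,\,2a\cdot\one,\,0)$, and the other exponents are
\begin{equation}\label{eq:vertices}
\alpha_i=\beta+\varphi(2e_i),\qquad i=1,\dots,r.
\end{equation}
They are even and affinely independent, and their barycenter is $\beta$. The circuit number is $r$. Thus $C_{r,a}$ is a nonnegative circuit polynomial by Theorem~\ref{thm:circuit}.

The $r$ inequalities $\x^{\alpha_i}<\x^\beta$ are contradictory, as one sees by multiplying all of them. The variables $y_i$ ensure that a product of about half of them has degree of order $ar^2$, even after common factors are cancelled. The variables $x_i$ ensure that there are no further lattice points that could serve as a shortcut. The next lemma makes both points precise. Let $L:=\varphi(\Z^r)\subseteq\Z^n$, and call $z\in\Z^r$ \emph{short} if $\|z\|_1<r/3$.

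\begin{lemma}\label{lem:lattice}\
\begin{enumerate}
\item The group $\Z^n/L$ is torsion-free.
\item Every $u\in L$ with $\|u\|_1<ar^2/3$ has a unique short preimage $z(u)$ under $\varphi$.
\item If $u$, $v$ and $u+v$ are as in \textup{(2)}, then $z(u+v)=z(u)+z(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u\in\Z^n$ have a nonzero multiple in $L$. Then $u=\varphi(z)$ for a rational vector $z$. The first block of $\varphi$ shows that all differences $z_i-z_{i-1}$ are integers. Hence $z-z_1\one\in\Z^r$ and $u=\varphi(z-z_1\one)\in L$.

(2) Write $u=\varphi(z)$ with $z\in\Z^r$. The function $t\mapsto\sum_i|z_i-t|$ attains its minimum at an entry of $z$. After subtracting this entry from all entries, we may assume that the minimum is attained at $t=0$. The second block of $\varphi$ then gives
\[
\|u\|_1\ \geq\ ar\sum_{i=1}^r\Big|z_i-\frac{|z|}{r}\Big|\ \geq\ ar\|z\|_1 .
\]
So $z$ is short. A nonzero integer vector in the kernel of $\varphi$ has norm at least $r$, which proves uniqueness.

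(3) The integer vector $z(u)+z(v)-z(u+v)$ lies in the kernel and has norm less than $r$.
\end{proof}

\subsection{An ordering in which the inner term leads}

\begin{proposition}\label{prop:ordering}
For every integer $0\leq D<ar^2/6$ there is an ordering $P$ of degree $D$ with the following property. If $\deg(C_{r,a})\leq D$, then $-C_{r,a}\in P$ and $-1-C_{r,a}\in P$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lattice}(1), the group $\Z^n/L$ is isomorphic to some $\Z^k$, so it has a lexicographic order. The homomorphism $u\mapsto|u|$ vanishes on $L$. We order $\Z^n/L$ first by this homomorphism and then lexicographically. We order $\Z^r$ by declaring a vector positive if its first nonzero entry is negative. Both are total orders compatible with addition.

Let $\gamma\neq\gamma'$ be exponents of monomials of degree at most $D$, and put $u=\gamma-\gamma'$. Then $\|u\|_1\leq2D<ar^2/3$, so $z(u)$ is defined whenever $u\in L$. We set $\gamma\succ\gamma'$ if
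\begin{itemize}
\item the class of $u$ in $\Z^n/L$ is positive, or
\item $u\in L$ and $z(u)$ is positive.
\end{itemize}
Since $z(-u)=-z(u)$, exactly one of $\gamma\succ\gamma'$ and $\gamma'\succ\gamma$ holds.

To check transitivity, suppose that $\gamma\succ\gamma'\succ\gamma''$. If one of the two differences has a positive class, then so does $\gamma-\gamma''$. Otherwise both lie in $L$, and by Lemma~\ref{lem:lattice}(3) the vector
\[
z(\gamma-\gamma'')=z(\gamma-\gamma')+z(\gamma'-\gamma'')
\]
is positive. Hence $\succ$ is a total order on the exponents of degree at most $D$.

Let $P$ consist of $0$ and of all polynomials in $\R[\x]_{\leq D}$ whose leading coefficient with respect to $\succ$ is positive. The first three conditions for an ordering are immediate. Let $p,q\neq0$ satisfy $\deg(pq)\leq D$. Every product of a monomial of $p$ and a monomial of $q$ has degree at most $D$, and the comparison of two exponents depends only on their difference. Therefore the leading term of $pq$ is the product of the leading terms of $p$ and $q$. Thus $P$ is an ordering of degree $D$.

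Finally, assume that $2r(a+1)\leq D$. Then $r>12$, so $-2e_i$ is short. By \eqref{eq:vertices} we have $z(\beta-\alpha_i)=-2e_i$, which is positive. Hence $\beta\succ\alpha_i$ for all $i$. Moreover $\beta\succ0$, because $|\beta|>0$. So both $-C_{r,a}$ and $-1-C_{r,a}$ have the leading term $c\,\x^\beta$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\G=\{-1-C_{r,a}\}$, and let $D<ar^2/6$.
\begin{enumerate}
\item We have $\den(C_{r,a})\geq ar^2/6-\deg(C_{r,a})$.
\item The system $\G$ has no deductive SOS refutation of degree $D$.
\item For all sufficiently large $B$, the system $\G$ together with the box constraints of radius $B$ on all $n$ variables has no SOS$^*$ refutation of degree $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Suppose that $q\neq0$ and $qC_{r,a}$ are sums of squares, and that $\deg(qC_{r,a})<ar^2/6$. Take the ordering $P$ of degree $\deg(qC_{r,a})$ from Proposition~\ref{prop:ordering}. No square in a sum of squares has larger degree than the sum, so $P$ contains $q$ and $qC_{r,a}$. It also contains $q\cdot(-C_{r,a})$. This contradicts $P\cap-P=\{0\}$.

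(2) This follows from Proposition~\ref{prop:ordering} and Lemma~\ref{lem:sound}.

(3) Suppose that refutations exist for a sequence $B\to\infty$. Divide each box constraint by $B$, so that it converges to the constant $1$. Each refutation then reads
\[
0=1+\sum_j\sigma_jH_j,\qquad\sigma_j\in\SOS,
\]
where $j$ runs over the finitely many products of constraints of degree at most $D$. Divide this identity by the norm of the coefficient vector of $(1,(\sigma_j)_j)$, and pass to a convergent subsequence. The cone of sums of squares of bounded degree is closed. So we obtain
\[
0=b+\sum_j\bar\sigma_j\,(-1-C_{r,a})^{k_j},\qquad b\geq0,\quad\bar\sigma_j\in\SOS,
\]
where all summands have degree at most $D$ and at least one is nonzero. All summands lie in the ordering of degree $D$ from Proposition~\ref{prop:ordering}. Hence their sum is nonzero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
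Put $a=\lfloor d/(2r)\rfloor-1\geq1$. Then $\deg(C_{r,a})\leq d$, and
\[
-1=C_{r,a}+1\cdot(-1-C_{r,a})
\]
is a SONC refutation of $\{-1-C_{r,a}\}$ of size $r+1$. Since $3a\geq a+2>d/(2r)$, we have $ar^2/6>rd/36$. Now apply parts (2) and (3) of Corollary~\ref{cor:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:den}(2)]
Take $r=\lfloor m/4\rfloor$ and $a$ as in the previous proof. For $m\geq8$ we have $r\geq2$ and $r\geq m/6$, so $ar^2/6>md/216$. The claim follows from Corollary~\ref{cor:lower}(1).
\end{proof}

The same choice of $r$ in Theorem~\ref{thm:lower} gives the lower bound in the second row of Table~\ref{tab}.

\section{SOS simulates SONC}\label{sec:upper}

In this section we prove the matching upper bounds.

\subsection{An identity for the arithmetic-geometric mean inequality}

For a variable $T$ and a real number $s\geq0$ with fractional part $\{s\}$, we interpolate linearly between consecutive powers of $T$:
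\[
T^{\langle s\rangle}\ :=\ (1-\{s\})\,T^{\lfloor s\rfloor}+\{s\}\,T^{\lfloor s\rfloor+1}.
\]
This is continuous in $s$, and $T^{\langle s+k\rangle}=T^kT^{\langle s\rangle}$ for $k\in\N$. For $s\notin\Z$ we have
\begin{equation}\label{eq:derivative}
\frac{d}{ds}T^{\langle s\rangle}\ =\ (T-1)T^{\lfloor s\rfloor}\ =\ (T-1)T^{\langle s\rangle}-\{s\}(T-1)^2T^{\lfloor s\rfloor}.
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\lambda_1,\dots,\lambda_r>0$ have sum $1$, let $N\geq1$ be an integer with $N\lambda\in\Z^r$, and let $0<\eta\leq1$. There are polynomials $U,V_1,\dots,V_r\in\R[T_1,\dots,T_r]$ with nonnegative coefficients such that
\begin{equation}\label{eq:identity}
\Big(\sum_{i=1}^r\lambda_iT_i-1\Big)\,U\ \equiv\ \sum_{i=1}^r(T_i-1)^2\,V_i\qquad\text{modulo}\quad\prod_{i=1}^rT_i^{N\lambda_i}-1 .
\end{equation}
The constant term of $U$ is positive. For every monomial $T^z$ of $U$ or of some $V_j$, there is a $\tau\in[0,N]$ with $-\eta\leq z_i-\tau\lambda_i\leq2$ for all $i$.
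\end{lemma}

\begin{proof}
For $\tau\in[0,N]$ put $s_i=1-\eta+\tau\lambda_i$ and
\[
U_\tau:=\prod_{i}T_i^{\langle s_i\rangle},\qquad
V_{i,\tau}:=\lambda_i\{s_i\}\,T_i^{\lfloor s_i\rfloor}\prod_{j\neq i}T_j^{\langle s_j\rangle}.
\]
The coefficients of $U_\tau$ are continuous and piecewise polynomial in $\tau$. By \eqref{eq:derivative} and the product rule, for all but finitely many $\tau$,
\[
\frac{d}{d\tau}U_\tau=\Big(\sum_i\lambda_iT_i-1\Big)U_\tau-\sum_i(T_i-1)^2V_{i,\tau}.
\]
Integrate over $[0,N]$, and set $U=\int_0^NU_\tau\,d\tau$ and $V_i=\int_0^NV_{i,\tau}\,d\tau$. The left-hand side becomes
\[
U_N-U_0=\Big(\prod_iT_i^{N\lambda_i}-1\Big)U_0,
\]
which proves \eqref{eq:identity}. For small $\tau$ all $s_i$ are less than $1$, so $U$ has a positive constant term. Every monomial $T^z$ of $U_\tau$ or $V_{j,\tau}$ satisfies $|z_i-s_i|\leq1$ for all $i$. This gives the last claim.
\end{proof}

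The degree of $U$ in the variables $T_i$ is about $N$. However, all its exponents are close to the line $\R\lambda$, and the substitution we are going to make collapses this line to a point. A related rounding of barycentric coordinates is used in \cite{PR}.

\begin{example}\label{ex:motzkin}
The generalized Motzkin polynomial $M_n=1+\x^{2\cdot\one}(x_1^2+\dots+x_n^2-n-1)$ has degree $2n+2$. Put $T_i=x_i^2$ for $i\leq n$ and $T_{n+1}=\x^{-2\cdot\one}$. The construction above, with equal weights, $N=n+1$ and $\eta=1$, shows that
\[
q=\x^{2\cdot\one}\int_0^1\prod_{i=1}^{n+1}(1-s+sT_i)\,ds
\]
satisfies $q\in\Mon$ and $qM_n\in\SDSOS$. Hence $\den(M_n)\leq4n$.
\end{example}

\subsection{Denominators for circuit polynomials}

Let $f\notin\Mon$ be a nonnegative circuit polynomial with $r$ vertices. Then $f_\beta\neq0$, and we put
\[
t_i:=\frac{f_i}{\lambda_i}\x^{\alpha_i},\qquad A:=\sum_i\lambda_it_i,\qquad g:=-\operatorname{sign}(f_\beta)\,\Theta_f\,\x^\beta .
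\]
By Theorem~\ref{thm:circuit} we have $f=A-\theta g$ with $0<\theta\leq1$. If $\beta$ is even, then $f_\beta<0$ and so $g\in\Mon$.

\begin{proposition}\label{prop:multiplier}
Let $d=\deg(f)$ and $K=2r+2$. There is a polynomial $q$ of degree at most $Kd$ such that
\[
q-g^K\in\SOS\qquad\text{and}\qquad qf\in\SOS .
\]
If $\beta$ is even, then $q$ can be chosen with $q-g^K\in\Mon$ and $qf\in\SDSOS$.
\end{proposition}

\begin{proof}
Since $f=\theta(A-g)+(1-\theta)A$ and $A\in\Mon$, we may assume that $f=A-g$. Choose an even $N\geq2$ with $N\lambda\in\Z^r$, so that $\prod_it_i^{N\lambda_i}=g^N$. Apply Lemma~\ref{lem:identity} with $\eta=1/(2rd)$, substitute $T_i=t_i/g$, and multiply by $g^{2r+3}$. With $Q:=g^{2r}U$ and $S_i:=g^{2r}V_i$ we obtain the identity of Laurent polynomials
\begin{equation}\label{eq:substituted}
f\cdot g^2Q\ =\ \sum_i(t_i-g)^2\,gS_i .
\end{equation}

We first show that every term $g^{2r}T^z$ of $Q$ and of the $S_i$ is a polynomial of degree at most $2rd$. Take $\tau$ as in Lemma~\ref{lem:identity} and put $w=z-\tau\lambda\in[-\eta,2]^r$. Since $\sum_i\lambda_i(\alpha_i-\beta)=0$, the exponent of the term is
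\[
\gamma\ =\ 2r\beta+\sum_iz_i(\alpha_i-\beta)\ =\ \sum_iw_i\alpha_i+(2r-|w|)\beta .
\]
Here $2r-|w|\geq0$. Hence every entry of $\gamma$ is at least $-\eta rd=-\frac12$. Using $|\beta|\leq d$, we also get
\[
|\gamma|\ \leq\ 2rd-\sum_iw_i\,(d-|\alpha_i|)\ \leq\ 2rd+\tfrac12 .
\]
As $\gamma$ is an integer vector, $\gamma\in\N^n$ and $|\gamma|\leq2rd$.

Let $\kappa>0$ be the constant term of $U$. It contributes the term $\kappa g^{2r}$ to $Q$. If $\beta$ is even, then $g$, $Q$ and all $S_i$ lie in $\Mon$. In this case $q=g^2Q/\kappa$ has the required properties by \eqref{eq:substituted}.

For general $\beta$ we split $Q=Q'+Q''$ and $S_i=S_i'+S_i''$, where $Q'$ and $S_i'$ collect the terms $g^{2r}T^z$ with even $|z|$. Then $Q'$, $gQ''$, $S_i'$ and $gS_i''$ lie in $\Mon$. Thus
\[
q_0=g^2Q',\quad q_1=gQ'',\quad\sigma_0=\sum_i(t_i-g)^2gS_i'',\quad\sigma_1=\sum_i(t_i-g)^2S_i'
\]
are sums of squares, and \eqref{eq:substituted} reads $f\,(q_0+gq_1)=\sigma_0+g\sigma_1$. Replacing the two visible factors $g$ by $A-f$ and rearranging, we get
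\[
f\,(q_0+Aq_1+\sigma_1)\ =\ \sigma_0+A\sigma_1+f^2q_1\ \in\ \SOS .
\]
Each of $q_0$, $Aq_1$ and $\sigma_1$ has degree at most $Kd$, and $q_0-\kappa g^K\in\Mon$. So we can take $q=(q_0+Aq_1+\sigma_1)/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:den}(1)]
If $f\in\Mon$, then $\den(f)=0$. Otherwise, since $K$ is even, the polynomial $q$ in Proposition~\ref{prop:multiplier} is a nonzero sum of squares. By \eqref{eq:junta} we have $K\leq2m+4$.
\end{proof}

\subsection{From denominators to refutations}

A denominator with real zeros cannot be cancelled by (R3). The term $g^K$ in Proposition~\ref{prop:multiplier} allows us to pass to a denominator of the form $1+p$, at the price of an arbitrarily small additive error.

\begin{lemma}\label{lem:cancel}
Let $f$ and $K$ be as in Proposition~\ref{prop:multiplier}. Let $H\neq0$ be a product of elements of $\G$ with $\deg(fH)\leq d$, and let $\varepsilon>0$. Then there is a polynomial $p$ with
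\[
p\in\Hier^{Kd}_\G(\SOS)\qquad\text{and}\qquad(1+p)(fH+\varepsilon)\in\Hier^{(K+1)d}_\G(\SOS).
\]
If $\beta$ is even, the two ground sets can be replaced by $\Mon$ and $\SDSOS$, respectively.
\end{lemma}

\begin{proof}
Take $q$ from Proposition~\ref{prop:multiplier} and put $p=\varepsilon^{-K}qH^K$. Its degree is at most $K\deg(f)+K\deg(H)\leq Kd$. With $u(Y)=\varepsilon^{1-K}Y^K-\theta Y+\varepsilon$ we have
\[
(1+p)(fH+\varepsilon)=\varepsilon^{-K}(qf)H^{K+1}+\varepsilon^{1-K}(q-g^K)H^K+AH+u(gH).
\]
The last term of $u$ dominates $\theta Y$ for $|Y|\leq\varepsilon$, and the first term does so for $|Y|\geq\varepsilon$. Hence the univariate polynomial $u$ is nonnegative, and therefore a sum of squares. All four summands have degree at most $(K+1)d$, which proves the first claim.

If $\beta$ is even, let $E=\sum_{k=0}^{K-1}(\theta gH/\varepsilon)^k$ and put $p=\varepsilon^{-K}qH^K+E-1$ instead. Then $p\in\Hier^{Kd}_\G(\Mon)$. Since $E\cdot(\varepsilon-\theta gH)=\varepsilon-\varepsilon^{1-K}(\theta gH)^K$, we get
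\[
(1+p)(fH+\varepsilon)=\varepsilon^{-K}(qf)H^{K+1}+\varepsilon^{1-K}(q-\theta^Kg^K)H^K+EAH+\varepsilon .
\]
This lies in $\Hier^{(K+1)d}_\G(\SDSOS)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $-1=\sum_{j=1}^\ell f_jH_j$ be the given refutation, with all summands nonzero. With $\varepsilon=1/(2\ell)$ we have
\begin{equation}\label{eq:half}
\sum_{j=1}^\ell(f_jH_j+\varepsilon)=-\tfrac12 .
\end{equation}
If $f_j\in\Mon$, put $p_j=0$ and $K_j=0$. Otherwise let $p_j$ and $K_j$ be given by Lemma~\ref{lem:cancel}, so that $K_j$ is twice the number of terms of $f_j$. Write $\rho_j=(1+p_j)(f_jH_j+\varepsilon)$.

(1) Both $p_j$ and $\rho_j$ can be derived in degree $(K_j+1)d$. By \eqref{eq:junta} this is at most $(2\min\{n,d\}+5)d$. Rule (R3) yields $f_jH_j+\varepsilon$. Adding these lines and doubling the result gives $-1$, by \eqref{eq:half}.

(2) Define $p$ by $1+p=\prod_j(1+p_j)$. Multiplying \eqref{eq:half} by $2(1+p)$ gives
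\[
-1\ =\ p+2\sum_{j=1}^\ell\rho_j\prod_{k\neq j}(1+p_k).
\]
After expanding the products, this is an SOS$^*$ refutation of degree at most $(1+\sum_jK_j)d=(2s+1)d$. If all inner exponents are even, we use the second part of Lemma~\ref{lem:cancel}. Each multiplier in the expansion is then a product of elements of $\Mon$ and at most one element of $\SDSOS$. So it lies in $\SDSOS$.
\end{proof}

For optimization, this means that every SONC$^*$ bound can be recovered to any accuracy, in a degree that does not depend on the accuracy.

\begin{corollary}
If $f-\lambda^*\in\Hier^d_\G(\SONC)$, then for every $\lambda<\lambda^*$ the system $\G\cup\{\lambda-f\}$ has a deductive SOS refutation of degree at most $(2\min\{n,d\}+5)d$.
\end{corollary}

\begin{proof}
Dividing $(f-\lambda^*)+(\lambda-f)$ by $\lambda^*-\lambda$ gives a SONC$^*$ refutation of degree $d$. Apply Theorem~\ref{thm:upper}(1).
\end{proof}

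Multiplying the denominators from Proposition~\ref{prop:multiplier} shows that $\den(f)\leq2sd$ for every sum $f$ of nonnegative circuits of degree at most $d$ with $s$ terms in total. Since $s$ can be much larger than $n$ and $d$, our results leave the following question open.

\begin{problem}
Is $\den(f)$ bounded by a polynomial in $n$ and $d$ for all $f\in\SONC$ of degree $d$ in $n$ variables?
\end{problem}

\end{document}
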